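\documentclass{llncs}
\usepackage{fullpage,amsmath,amssymb}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Exact Approximation Thresholds for the Sum of Makespans\\ over Scenarios of up to Five Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the problem of fixing one assignment of jobs to two machines so as to minimize the sum of the makespans of a given list of job subsets, called scenarios. Under the Unique Games Conjecture, we determine its approximation threshold when every scenario has at most $r\le5$ jobs. The threshold is an explicit constant: about $1.0954$ for $r=2,3$, about $1.1759$ for $r=4$, and exactly $43/36$ for $r=5$. In each case it is attained by hyperplane rounding of a semidefinite program. In particular, the conditional lower bound for the general problem rises from $1.0404$ to $43/36\approx1.1944$. The lower bounds come from a Majority is Stablest theorem for the makespan of negatively correlated jobs.
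\end{abstract}

\section{Introduction}

In scheduling over scenarios, jobs are assigned to machines before it is known which of them will have to be executed. The possible sets of jobs are listed in advance, and one assignment has to serve them all. Feuerstein et al.~\cite{F14} (see also the journal version~\cite{F17}) introduced this model for the makespan on two machines. They asked how well the sum of the makespans can be approximated. We answer this question for scenarios of up to five jobs, assuming the Unique Games Conjecture.

The following example is behind our main result. A scenario has one job of length $2$ and four jobs of length $1$. There are four ways to reach makespan $3$, one for each choice of the short job that accompanies the long one. A semidefinite relaxation may average these solutions. It then represents the short jobs by orthonormal vectors $v_1,\dots,v_4$ and the long job by $-\frac12(v_1+\dots+v_4)$. Cut these vectors by a random hyperplane, and let $N$ be the number of short jobs on the side of the long one. The makespan is $2+N+2\cdot\ind[N=0]$. Each short job joins the long one with probability $\frac13$, and $N=0$ exactly when the four short jobs stay together. So the expected makespan is
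\begin{equation}\label{eq:example}
2+\tfrac43+2\cdot\tfrac18=\tfrac{43}{12}=\tfrac{43}{36}\cdot3 .
\end{equation}
We show that avoiding this loss is as hard as Unique Games, and that no scenario of five jobs causes a larger loss.

Formally, an instance of {\bf SM2} consists of a set $J$ of jobs with processing times $p_j\ge0$ and a list $\mathcal S$ of subsets of $J$. As in~\cite{F14}, a subset may be listed more than once. We write $p(S)=\sum_{j\in S}p_j$. The goal is to find $x\in\{\pm1\}^J$ that minimizes
\[
\sum_{S\in\mathcal S}\frac12\Big(p(S)+\Big|\sum_{j\in S}p_jx_j\Big|\Big).
\]
We call a problem \emph{UGC-hard} if it is NP-hard provided that Khot's Unique Games Conjecture~\cite{Khot} holds. A proof of the conjecture has appeared in a recent preprint~\cite{UGT}. Given that result, all our lower bounds are NP-hardness results, but we keep the hypothesis explicit.

Feuerstein et al.\ showed that SM2 is UGC-hard to approximate within $1.0404$, and that a random assignment is a $3/2$-approximation. For scenarios of at most three jobs they obtained $1.12144$ through {\sc Max Cut}. For four or more jobs, their reduction to not-all-equal satisfiability does not improve on $3/2$. We know of no better published bounds. For constraint satisfaction with a fixed finite set of payoff functions, Raghavendra~\cite{Rag} showed that the threshold under the conjecture is the integrality gap of a semidefinite program. His theorem gives neither the value of the gap nor an explicit best rounding. Finding these is a separate task for each problem, see~\cite{DM,BHPZ}. For SM2 the difficulty begins at four jobs, where the makespan is no longer a quadratic polynomial in $x$.

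To state our results, define
\[
A(d)=\frac{\arccos(1-2d)}{\pi},\qquad
h(\rho)=\frac{11}4-\frac6{\pi^2}\int_\rho^0\frac{\arccos\frac{u}{1+2u}}{\sqrt{1-u^2}}\,du,
\]
and
\[
\alpha_2=\alpha_3=\max_{0\le d\le1/2}\frac{1+A(d)}{1+d},\qquad
\alpha_4=\max_{-1/3\le\rho\le0}\frac{2h(\rho)}{5+3\rho},\qquad
\alpha_5=\frac{43}{36}.
\]
For scenarios of at most $r\le5$ jobs, we prove that ratio $\alpha_r-\varepsilon$ is UGC-hard, and that a randomized algorithm achieves ratio $\alpha_r+\varepsilon$. The table compares these values with the earlier bounds.
\begin{center}
\begin{tabular}{c|c|c|c}
\ jobs per scenario\ &\ UGC-hardness in \cite{F14}\ &\ algorithm in \cite{F14}\ &\ threshold under UGC\ \\ \hline
at most $2$ or $3$ & $1.0404$ & $1.12144$ & $\alpha_3\approx1.0954$\\
at most $4$ & $1.0404$ & $3/2$ & $\alpha_4\approx1.1759$\\
at most $5$ & $1.0404$ & $3/2$ & $43/36\approx1.1944$\\
unrestricted & $1.0404$ & $3/2$ & at least $43/36$
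\end{tabular}
\end{center}

In Section~\ref{sec:lower} we prove the lower bounds, with a reduction modelled on that of Khot et al.~\cite{KKMO}. For two jobs its analysis is the Majority is Stablest theorem~\cite{MOO}, which rests on Borell's inequality~\cite{Borell}. Isaksson and Mossel~\cite{IM} and Neeman~\cite{Neeman} extended that inequality to several \emph{nonnegatively} correlated Gaussian vectors, and De and Mossel~\cite{DM} derived optimal hardness results from such an extension. Balanced schedules lead to \emph{nonpositive} correlations. We show that Neeman's computation applies to them as well, because the makespan is supermodular. A second obstacle is specific to scheduling. Jobs cannot be negated, and an algorithm may treat long and short jobs differently. We overcome this with a chain of job lengths, in which each intermediate length is long in some scenarios and short in others.

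In Section~\ref{sec:upper} we show that these lower bounds are tight for $r\le5$. The analysis of hyperplane rounding reduces to the three scenarios $(1,1)$, $(1,1,1,1)$ and $(2,1,1,1,1)$. We treat them with theorems of Goemans and Williamson, of Fejes T\'oth, and of Karloff and Zwick. The published proof of the last one is computer-assisted~\cite{Zwick}. Our own arguments need only a few values of elementary functions. Section~\ref{sec:epilogue} lists what remains open.

\section{Lower Bounds for the Sum of Makespans}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $r\in\{2,3,4,5\}$ and $\varepsilon>0$. It is UGC-hard to approximate SM2 with scenarios of at most $r$ jobs within $\alpha_r-\varepsilon$. For $r\le4$ this holds with unit processing times. For $r=5$ it holds even if every scenario has processing times of the form $(2t,t,t,t,t)$: it is UGC-hard to distinguish
\[
\mathrm{OPT}\le(1+\varepsilon)\sum_{S\in\mathcal S}\frac{p(S)}2
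\qquad\text{from}\qquad
\mathrm{OPT}\ge\Big(\frac{43}{36}-\varepsilon\Big)\sum_{S\in\mathcal S}\frac{p(S)}2 .
\]
\end{theorem}

\subsection{Negatively Correlated Jobs}

Fix processing times $p=(p_1,\dots,p_r)$. Let $C_p(x)=\frac12(\sum_jp_j+|\sum_jp_jx_j|)$ be the makespan of $x\in\{\pm1\}^r$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. For a correlation matrix $M$, a vector $Z\sim N(0,M)$ and $a\in[0,1]^r$, put
\[
\Lambda_M(a)=\E\,C_p(y),\qquad\text{where $y_j=+1$ if and only if $Z_j\le\Phi^{-1}(a_j)$.}
\]
Clearly $|\Lambda_M(a)-\Lambda_M(a')|\le\sum_jp_j|a_j-a'_j|$. The function $\Lambda_I$ is multilinear: it is the expected makespan when the jobs are assigned independently. We call $M$ \emph{nonpositive} if $M_{ij}\le0$ for all $i\ne j$.

Part (a) of the next lemma is a form of Slepian's inequality. Part (b) adapts the computation in~\cite{MN,Neeman}.

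\begin{lemma}\label{lem:hessian}
Let $M$ be a nonpositive correlation matrix.
\begin{enumerate}
\item[(a)] $\Lambda_M\le\Lambda_{\theta M+(1-\theta)I}\le\Lambda_I$ for all $\theta\in[0,1]$.
\item[(b)] If $M$ is positive definite, then $\Lambda_M$ is smooth on $(0,1)^r$, and the matrix $(M_{ij}\,\partial_i\partial_j\Lambda_M)_{i,j}$ is positive semidefinite there.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $M$ be positive definite. Put $K(t)=\Lambda_M(\Phi(t_1),\dots,\Phi(t_r))$, and denote partial derivatives of $K$ by subscripts. Expanding $C_p$ as a multilinear polynomial shows that $K$ is a linear combination of the smooth functions $\Pr[Z_j\le t_j\text{ for all }j\in U]$, $U\subseteq[r]$.

For $i\ne j$, the derivative $K_{ij}(t)$ is the density of $(Z_i,Z_j)$ at $(t_i,t_j)$ times the conditional expectation of the mixed second difference of $C_p$ in coordinates $i$ and $j$. This difference is nonnegative, since $C_p$ is a convex function of a linear form with nonnegative coefficients. Hence $K_{ij}\ge0$. By Plackett's identity~\cite{Plackett}, $\partial K/\partial M_{ij}=K_{ij}$. So $\Lambda_{\theta M+(1-\theta)I}$ is nonincreasing in $\theta$, which is (a). For singular $M$ the same argument applies on $[0,1)$, and the case $\theta=1$ follows by continuity.

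For (b) we use the identity
\begin{equation}\label{eq:row}
t_iK_i+\sum_jM_{ij}K_{ij}=0 .
\end{equation}
It suffices to check it for $K=\Pr[Z_j\le t_j,\ j\in U]$ with $i\in U$. In that case
\[
K_i=\varphi(t_i)\Pr\big[Z_j-M_{ij}Z_i\le t_j-M_{ij}t_i\text{ for all }j\in U\setminus\{i\}\big].
\]
The second factor is constant in the direction $(M_{ij})_j$, so differentiating in this direction gives~\eqref{eq:row}.

By the chain rule, $\partial_i\partial_j\Lambda_M=K_{ij}/(\varphi(t_i)\varphi(t_j))$ for $i\ne j$, and $\partial_i^2\Lambda_M=(K_{ii}+t_iK_i)/\varphi(t_i)^2$. For $g\in\mathbb R^r$ and $u_i=g_i/\varphi(t_i)$, identity~\eqref{eq:row} therefore yields
\[
\sum_{i,j}M_{ij}\,\partial_i\partial_j\Lambda_M\;g_ig_j=-\sum_{i<j}M_{ij}K_{ij}(u_i-u_j)^2,
\]
which is nonnegative.
\end{proof}

We use standard notation for functions $F$ on $\{\pm1\}^n$, see~\cite{OD}. A \emph{$\theta$-noisy copy} of $x$ keeps each bit independently with probability $\theta$, and otherwise replaces it by a uniform bit. The expectation of $F$ on such a copy is $T_\theta F(x)$. The influence of coordinate $k$ is $\Inf_k(F)=\sum_{U\ni k}\hat F(U)^2$.

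A \emph{test distribution} is a distribution $\nu$ on $\{\pm1\}^r$ with rational probabilities and zero means whose correlation matrix is nonpositive. We pass from Lemma~\ref{lem:hessian} to the cube by the method of De, Mossel and Neeman~\cite{DMN}.

\begin{lemma}\label{lem:mis}
Let $\nu$ be a test distribution with correlation matrix $M$. For all $\theta\in(\frac34,1)$ and $\delta>0$ there is $\tau>0$ such that the following holds for every $n$. Let $X_1,\dots,X_r$ be the rows of an $r\times n$ matrix whose columns are drawn independently from $\nu$. If $F_1,\dots,F_r:\{\pm1\}^n\to[0,1]$ satisfy $\Inf_k(T_\theta F_j)\le\tau$ for all $j$ and $k$, then
\[
\E\,\Lambda_I\big(T_{\theta^3}F_1(X_1),\dots,T_{\theta^3}F_r(X_r)\big)\ge\Lambda_M(\E F_1,\dots,\E F_r)-\delta .
\]
\end{lemma}
\begin{proof}
Replace each $F_j$ by $\eta+(1-2\eta)F_j$, with $\eta>0$ so small that each side changes by at most $\delta/4$. Let $X'_j$ be a $\theta$-noisy copy of $X_j$, with independent noise for each $j$. The columns of $X'$ have zero means and the positive definite correlation matrix $M'=\theta^2M+(1-\theta^2)I$. Put $f_j=T_{\theta^2}F_j$ and $Y=(f_j(X'_j))_j$. By multilinearity and Lemma~\ref{lem:hessian}(a), the left-hand side equals $\E\Lambda_I(Y)\ge\E\Lambda_{M'}(Y)$.

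Let $Y^k$ be the expectation of $Y$ given the first $k$ columns of $X'$. The $j$th coordinate of $Y^k-Y^{k-1}$ is
\[
D_{jk}=\sum_{U:\,\max U=k}\hat f_j(U)\prod_{l\in U}X'_{jl}=X'_{jk}\,g_{jk},
\]
where $g_{jk}$ depends only on the first $k-1$ columns. Given these columns, $\E D_{jk}=0$ and $\E D_{ik}D_{jk}=M'_{ij}g_{ik}g_{jk}$. Expand $\Lambda_{M'}(Y^k)$ around $Y^{k-1}$. The linear term has mean zero, and the quadratic term has nonnegative mean by Lemma~\ref{lem:hessian}(b). The third derivatives are bounded on $[\eta,1-\eta]^r$. Summing over $k$, we get a constant $c$, independent of $n$ and $\tau$, such that
\[
\E\Lambda_{M'}(Y)\ge\Lambda_{M'}(\E F_1,\dots,\E F_r)-c\sum_{j,k}\E|D_{jk}|^3 .
\]

Write $D_{jk}=T_\theta\tilde D_{jk}$, where $\tilde D_{jk}$ is the corresponding part of the Fourier expansion of $T_\theta F_j$. Then $\|\tilde D_{jk}\|_2^2\le\tau$ and $\sum_k\|\tilde D_{jk}\|_2^2\le1$. Let $s=1+\theta^{-2}\in(2,3)$. Since $|D_{jk}|\le1$, the hypercontractive inequality $\|T_\theta f\|_s\le\|f\|_2$ (see~\cite{OD}) gives
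\[
\sum_k\E|D_{jk}|^3\le\sum_k\|\tilde D_{jk}\|_2^s\le\tau^{(s-2)/2}.
\]
It remains to choose $\tau$ with $cr\tau^{(s-2)/2}\le\delta/2$ and to use $\Lambda_{M'}\ge\Lambda_M$.
\end{proof}

The next lemma turns a test distribution into a hardness result. One should think of $a_\ell$ as the fraction of the jobs of length $2^\ell$ that go to the first machine.

\begin{lemma}\label{lem:reduction}
Let $p_j=2^{e_j}$ with $e_j\in\{0,1\}$, and let $\nu$ be a test distribution with correlation matrix $M$. Suppose that the integer $L\ge1$ and the number $B$ satisfy
\[
\frac1L\sum_{\ell=0}^{L-1}\Lambda_M(a_{\ell+e_1},\dots,a_{\ell+e_r})\ge B\qquad\text{for all }a_0,\dots,a_L\in[0,1].
\]
Consider instances in which every scenario has processing times $2^\ell p$ for some $\ell\in\{0,\dots,L-1\}$, and put $w=\sum_{S}p(S)/(p_1+\dots+p_r)$. For every $\delta>0$ with $\E_\nu C_p+\delta<B-\delta$, it is UGC-hard to distinguish $\mathrm{OPT}\le(\E_\nu C_p+\delta)w$ from $\mathrm{OPT}\ge(B-\delta)w$ on these instances.
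\end{lemma}

The proof is a long code reduction, and is given in the appendix.

\subsection{Scenarios of Two and Four Jobs}

For $\rho\in[-\frac13,1]$, let $m(\rho)$ be the probability that four standard Gaussians with all correlations equal to $\rho$ have the same sign. Then $m(-\frac13)=0$ and $m(0)=\frac18$. Given two of the variables, the other two have correlation $\rho/(1+2\rho)$. Plackett's identity therefore gives
\begin{equation}\label{eq:m}
m'(\rho)=\frac3{\pi^2}\,\frac{\psi(\rho)}{\sqrt{1-\rho^2}},\qquad\text{where }\psi(\rho)=\arccos\frac{-\rho}{1+2\rho}.
\end{equation}
The makespan of four unit jobs is
\begin{equation}\label{eq:four}
3+\tfrac12\sum_{i<j}x_ix_j-2\cdot\ind[x_1=x_2=x_3=x_4].
\end{equation}
Recall that $\E[\sgn Z_i\sgn Z_j]=\frac2\pi\arcsin M_{ij}$. So for four unit jobs with all correlations equal to $\rho$,
\begin{equation}\label{eq:h}
\Lambda_M(\tfrac12,\tfrac12,\tfrac12,\tfrac12)=3+\tfrac6\pi\arcsin\rho-2m(\rho)=h(\rho).
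\end{equation}

\begin{lemma}\label{lem:unit}
Let $r\in\{2,4\}$ and $p=(1,\dots,1)$, and let all off-diagonal entries of $M$ equal $\rho\in(-\frac1{r-1},0]$. Then $\Lambda_M(a,\dots,a)$ is smallest at $a=\frac12$.
\end{lemma}
\begin{proof}
Changing $y_1$ from $-1$ to $+1$ changes the makespan by $\sgn(y_2+\dots+y_r)$. Given $Z_1=t$, we have $Z_j=\rho t+W_j$, where $W$ is a centered Gaussian vector whose law does not depend on $t$. Hence
\[
\frac{d}{dt}\Lambda_M(\Phi(t),\dots,\Phi(t))=r\varphi(t)\,\E\,\sgn\Big(\sum_{j\ge2}\sgn\big((1-\rho)t-W_j\big)\Big).
\]
The expectation is odd and nondecreasing in $t$, so $t=0$ is a minimum.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower} for $r\le4$]
Apply Lemmas~\ref{lem:reduction} and~\ref{lem:unit} with $L=1$ and all $e_j=0$. We take $\nu$ symmetric under exchanging the machines, so that its means are zero.

For two jobs, let $\nu$ put them together with rational probability $d\in(0,\frac12)$. Then $\E_\nu C_p=1+d$ and $B=1+A(d)$. This also covers $r=3$.

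For four jobs, let $\nu$ put them all together with rational probability $q\in(0,\frac14]$, and otherwise split them into two random pairs. All correlations equal $\rho=(4q-1)/3\le0$. Thus $\E_\nu C_p=(5+3\rho)/2$ and $B=h(\rho)$.

By continuity, the resulting ratios come arbitrarily close to $\alpha_2$ and $\alpha_4$.
\end{proof}

\subsection{Scenarios of Five Jobs}

Let $p=(2,1,1,1,1)$, with the long job numbered $0$. Let $\nu$ be uniform on the eight assignments of makespan $3$. Then $M_{0j}=-\frac12$ and $M_{ij}=0$ for distinct $i,j\ge1$, so $\nu$ is a test distribution. The next lemma weighs what can be gained by biasing the long jobs against what is lost by biasing the short ones.

\begin{lemma}\label{lem:bias}
For all $a,b\in[0,1]$,
\[
\Lambda_M(b,a,a,a,a)\ge\tfrac{43}{12}+3\big(a-\tfrac12\big)^2-2\big(b-\tfrac12\big)^2 .
\]
\end{lemma}
\begin{proof}
By continuity we may assume that $a=\Phi(t)$ and $b=\Phi(-s)$ with $s,t$ finite. The variables $Z_1,\dots,Z_4$ are independent, and $Z_0=-G$ with $G=\frac12(Z_1+\dots+Z_4)$. Thus $y_0=\sgn(G-s)$. With the convention $\sgn0=0$, the makespan equals
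\[
4+\ind[y_1=y_2=y_3=y_4]+y_0\sgn(y_1+\dots+y_4).
\]
Let $Z_*$ be one of the two middle values among $Z_1,\dots,Z_4$, chosen by a fair coin. Averaged over the coin, $\sgn(t-Z_*)$ equals $\sgn(y_1+\dots+y_4)$. Put $W=2Z_*-G$. It depends only on the coin and on the deviations of the $Z_j$ from their mean, so it is independent of $G$. We obtain
\begin{equation}\label{eq:middle}
\Lambda_M(b,a,a,a,a)=4+a^4+(1-a)^4-\E\big[\sgn(G-s)\sgn(G+W-2t)\big].
\end{equation}

We claim that $W$ is a mixture of centered Gaussians of variance at most $1$. By symmetry, $W$ has the law of $U=2Z_1-G\sim N(0,3)$ conditioned on $Z_1$ being a middle value. Let $\bar Z$ be the mean of $Z_2,Z_3,Z_4$, so that $Z_1-\bar Z=\frac23U$. The three differences $Z_j-\bar Z$, $j\ge2$, are independent of $U$. They can be written as $\sqrt{2/3}\,\langle u_j,\xi\rangle$, where $\xi$ is a standard Gaussian in the plane and the $u_j$ are unit vectors at angles of $2\pi/3$.

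Given $U=w>0$, the value $Z_1$ is not the smallest. It is therefore a middle value exactly when $\max_j\langle u_j,\xi\rangle>\sqrt{2/3}\,w$. In polar coordinates, this event has probability $\frac3\pi\int_0^{\pi/3}\exp(-w^2/(3\cos^2\vartheta))\,d\vartheta$. The case $w<0$ is symmetric. So the density of $W$ is proportional to
\[
\int_0^{\pi/3}\exp\Big(-\frac{w^2}2\Big(\frac13+\frac2{3\cos^2\vartheta}\Big)\Big)\,d\vartheta .
\]
The inner bracket is at least $1$, which proves the claim.

Now let $W_v\sim N(0,v)$ be independent of $G$, with $0<v\le1$, and put
\[
\Gamma(s)=\max_z\ \E\big[\sgn(G-s)\sgn(G+W_v-z)\big].
\]
Given $G+W_v=z$, the law of $G$ is symmetric about $z/(1+v)$. Hence the maximum is attained at $z=(1+v)s$. The derivative in $z$ vanishes there, so for $s\ge0$
\[
\Gamma'(s)=-2\varphi(s)\,\E\sgn(W_v-vs)=2\varphi(s)\big(2\Phi(s\sqrt v)-1\big)\le4\varphi(s)\big(\Phi(s)-\tfrac12\big).
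\]
Since $\Gamma$ is even, $\Gamma(s)\le\Gamma(0)+2(b-\frac12)^2$ for every $s$.

Averaging over $v$, the expectation in~\eqref{eq:middle} exceeds its value at $s=t=0$ by at most $2(b-\frac12)^2$. Moreover, $a^4+(1-a)^4\ge\frac18+3(a-\frac12)^2$. At $s=t=0$ the value of~\eqref{eq:middle} is $\frac{43}{12}$ by~\eqref{eq:example}, and the lemma follows.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower} for $r=5$]
By Lemma~\ref{lem:bias}, all $a_0,\dots,a_L\in[0,1]$ satisfy
\[
\frac1L\sum_{\ell=0}^{L-1}\Lambda_M(a_{\ell+1},a_\ell,a_\ell,a_\ell,a_\ell)
\ge\frac{43}{12}+\frac2L\sum_{\ell=0}^{L-1}\Big(\big(a_\ell-\tfrac12\big)^2-\big(a_{\ell+1}-\tfrac12\big)^2\Big)
\ge\frac{43}{12}-\frac1{2L}.
\]
Apply Lemma~\ref{lem:reduction} with $L$ large and $\delta$ small. Here $\E_\nu C_p=3$ and $3w=\sum_Sp(S)/2$.
\end{proof}

\section{A Matching Approximation Algorithm}\label{sec:upper}

We use the basic semidefinite relaxation, as in~\cite{Rag}. It has a unit vector $v_j$ for every job and a distribution $\mu_S$ on $\{\pm1\}^S$ for every scenario. The constraints are $\E_{\mu_S}[x_ix_j]=\langle v_i,v_j\rangle$ for all $i,j\in S$. The objective is the sum over $S$ of the expected makespan under $\mu_S$. For scenarios of bounded size, the program can be solved within a factor $1+\varepsilon$ in polynomial time. The algorithm then draws a standard Gaussian vector $g$ and outputs $y_j=\sgn\langle g,v_j\rangle$, as in~\cite{GW}.

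\begin{theorem}\label{thm:upper}
Let $r\in\{2,3,4,5\}$ and $\varepsilon>0$. Hyperplane rounding gives a randomized $(\alpha_r+\varepsilon)$-approximation for SM2 with scenarios of at most $r$ jobs and arbitrary processing times.
\end{theorem}

We analyze one scenario at a time. Let $\mu$ be a distribution on $\{\pm1\}^r$. Put $\rho_{ij}=\E_\mu[x_ix_j]$ and $M=(\rho_{ij})$, and let $y=\sgn Z$ with $Z\sim N(0,M)$. The correlations may now have either sign. We write
\[
V=\E_\mu C_p(x)\qquad\text{and}\qquad H=\E\,C_p(y),
\]
and must show that $H\le\alpha_rV$. Note that $A(1-d)=1-A(d)$ and $A'(d)=1/(\pi\sqrt{d(1-d)})$. If $\mu$ separates two jobs with probability $d$, then $y$ separates them with probability $A(d)$. The same holds for keeping them together.

We use three known results.
\begin{description}
\item[(GW)] For $d\in[0,1]$ we have $A(d)\ge0.878d$, or equivalently $A(d)\le0.122+0.878d$ \cite{GW}.
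\item[(FT)] The area of the union of four congruent caps on the unit sphere in $\mathbb R^3$ is largest when their centers form a regular tetrahedron \cite[Chapter~V]{FT}.
\item[(KZ)] A random hyperplane through the origin separates unit vectors $v_1,\dots,v_4$ with probability at least $\frac78\min\{1,\ 1-\frac14\max\langle v_i+v_j,v_k+v_l\rangle\}$, where the maximum is over the three pairings $ij|kl$ \cite{KZ,Zwick}.
\end{description}
Since $\frac14(x_i+x_j)(x_k+x_l)\le\ind[x_1=x_2=x_3=x_4]$, statement (KZ) implies, for every $\mu$,
\begin{equation}\label{eq:kz}
\Pr[y_1=y_2=y_3=y_4]\le\tfrac18+\tfrac78\,\mu(x_1=x_2=x_3=x_4).
\end{equation}

\subsection{Reduction to Three Scenarios}

\begin{lemma}\label{lem:rays}
Let $r\le5$ and $\alpha\ge1$. Suppose that $H\le\alpha V$ holds for all $\mu$ and for those of the vectors $(1,1)$, $(1,1,1,1)$, $(2,1,1,1,1)$ that have at most $r$ entries. Then it holds for all $\mu$ and all $p\in\mathbb R_{\ge0}^r$.
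\end{lemma}
\begin{proof}
The hyperplanes $\sum_jp_jx_j=0$, $x\in\{\pm1\}^r$, cut the nonnegative orthant into pointed polyhedral cones. For fixed $\mu$, both $H$ and $V$ are linear in $p$ on each cone. So it suffices to consider extreme rays, and we may discard jobs of length zero. If $k$ jobs remain, they satisfy $k-1$ independent equations. Hence they can be split into two parts of equal load in at least $k-1$ different ways.

For $k=1$ we have $H=V$. If one job carries half of the load, there is only one such split, so $p$ is a multiple of $(1,1)$. Otherwise each part has at least two jobs. For $k=4$ all three pairings are then balanced, so the lengths are equal. For $k=5$ there are four different pairs that each carry half of the load. No two of them are disjoint, since the fifth job has positive length. Four pairwise intersecting pairs have a common element, so $p$ is a multiple of $(2,1,1,1,1)$ up to order.
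\end{proof}

For $p=(1,1)$, let $d$ be the probability that $\mu$ keeps the jobs together. Then $V=1+d$ and $H=1+A(d)$. Since $A(d)\le d$ for $d\ge\frac12$, we get $H\le\alpha_2V$. By (GW), $\alpha_2\le1.122$.

\subsection{Four Jobs of Equal Length}

\begin{lemma}\label{lem:m}
The function $m$ is increasing and convex, and $1.175<\alpha_4<1.19$. The maximum that defines $\alpha_4$ is attained at a point $\rho_*\in(-\frac13,-0.3)$ with $h'(\rho_*)=\frac32\alpha_4$.
\end{lemma}
\begin{proof}
In~\eqref{eq:m} we have $\psi'(\rho)=1/\big((1+2\rho)\sqrt{(1+\rho)(1+3\rho)}\big)>0$. So $m'$ is positive, and it increases for $\rho\ge0$. For $\rho\le0$ we have $\psi'\ge1$ and $\psi\le\frac\pi2$, whence $(\ln m')'\ge\frac2\pi-\frac38>0$. Thus $m$ is convex, and by~\eqref{eq:h} the function $h$ is concave on $[-\frac13,0]$.

Taking $\rho=-\frac13$ gives $\alpha_4\ge\frac32-\frac3\pi\arcsin\frac13>1.175$. For the upper bound, use $h(\rho)\le3+6\rho/\pi$ when $\rho\le-\frac14$, and the tangent $h(\rho)\le\frac{11}4+3\rho/\pi$ otherwise. Both resulting ratios are largest at $\rho=-\frac14$, where they are below $1.19$.

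Finally, the concave function $h(\rho)-\alpha_4(5+3\rho)/2$ has maximum $0$. Its derivative is positive at $-\frac13$, where $h'>2$, and negative at $-0.3$, where $h'<1.55$.
\end{proof}

\begin{lemma}\label{lem:fourjobs}
For $p=(1,1,1,1)$ and every $\mu$, we have $H\le\alpha_4V$.
\end{lemma}
\begin{proof}
Let $q$ and $s$ be the probabilities under $\mu$ of makespan $4$ and $3$, respectively. Put $\rho_0=(4q-1)/3$, $\sigma(\rho)=\frac2\pi\arcsin\rho$ and $P=\Pr[y_1=y_2=y_3=y_4]$. Counting pairs and using~\eqref{eq:four}, we get
\begin{equation}\label{eq:VH}
\sum_{i<j}\rho_{ij}=6\rho_0+2s,\qquad 2V=5+3\rho_0+2s,\qquad 2H=6+\sum_{i<j}\sigma(\rho_{ij})-4P .
\end{equation}

We first show that $P\ge m(\rho_0)$. Let $E$ be the all-ones matrix, and let $q'$ be largest such that $M-q'E$ is positive semidefinite. Since $M=\E_\mu[xx^T]$, we have $q'\ge q$. If $q'=1$ then $P=1$. Otherwise $M-q'E$ is singular, and we can write
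\[
Z_i=\sqrt{q'}\,g_0-\sqrt{1-q'}\,\langle w_i,g\rangle
\]
with unit vectors $w_i\in\mathbb R^3$ and independent standard Gaussians $g_0\in\mathbb R$ and $g\in\mathbb R^3$. Fix $g_0>0$ and $|g|$. All $Z_i$ are positive exactly when the direction of $g$ avoids four congruent caps centered at the $w_i$. By (FT), this is least likely for a regular tetrahedron. For $g_0\le0$ the regular tetrahedron gives probability zero. It makes all correlations equal to $(4q'-1)/3\ge\rho_0$, so indeed $P\ge m(\rho_0)$.

Assume that $\rho_{12}$ is the largest of the six correlations. Let $\sum'$ denote the sum over the pairs $13,14,23,24$.

\smallskip\noindent\emph{Case 1: $\rho_{12}\le\frac12$.}
The tangent to $\arcsin$ at $\rho_*$ lies above $\arcsin$ on $[-1,0]$, by concavity. Its value at $\frac12$ is at least that of the tangent at $-0.3$, which exceeds $0.53>\frac\pi6$. By convexity it also lies above $\arcsin$ on $[0,\frac12]$. Using this tangent, and the tangent to $m$ at $\rho_*$, in~\eqref{eq:VH} gives
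\[
H\le h(\rho_*)+h'(\rho_*)(\rho_0-\rho_*)+\frac{2s}{\pi\sqrt{1-\rho_*^2}}\le\alpha_4\,\frac{5+3\rho_0}2+s\le\alpha_4V .
\]

\smallskip\noindent\emph{Case 2: $\frac12\le\rho_{12}\le\frac{\sqrt3}2$.}
The tangent to $m$ at $0$ gives $P\ge\frac18+\frac3{2\pi}\rho_0$. With $f(\rho)=\sigma(\rho)-(\frac1\pi+\frac7{12})\rho$, equations~\eqref{eq:VH} yield
\[
2\big(H-\tfrac76V\big)\le-\tfrac13+\sum_{i<j}f(\rho_{ij})-\big(\tfrac76-\tfrac2\pi\big)s .
\]
Since $x_1x_2=x_3x_4$ unless the makespan is $3$, we have $0\le\rho_{12}-\rho_{34}\le2s$. As $f'\ge\frac1\pi-\frac7{12}$, it follows that $f(\rho_{34})\le f(\rho_{12})+(\frac76-\frac2\pi)s$.

The function $f$ is convex on $[0,1]$, and its values at $\frac12$ and $\frac{\sqrt3}2$ give $f(\rho_{12})<-0.114$. Also $f<0.138$ on $[-1,1]$: its only interior local maximum is $0.1375\ldots$, near $-0.708$, and $f(\pm1)<0.1$. So the right-hand side is less than $-\frac13-2\cdot0.114+4\cdot0.138<0$.

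\smallskip\noindent\emph{Case 3: $\rho_{12}\ge\frac{\sqrt3}2$.}
The makespan is at most the sum of the makespans of two complementary pairs. Averaging over the pairings $13|24$ and $14|23$ gives $2H\le6+\frac12\sum'\sigma(\rho_{ij})$. The makespan is at least the load of the machine of job $1$, and likewise for job $2$. This gives $2V\ge5+\rho_{12}+\frac12\sum'\rho_{ij}$. By (GW), $\sigma(\rho)\le0.122+0.878\rho$, so $\sigma(\rho)-\frac76\rho<0.411$. Hence
\[
2\big(H-\tfrac76V\big)<6-\tfrac76\big(5+\tfrac{\sqrt3}2\big)+0.822<0 .
\]

In the last two cases we are done because $\frac76<\alpha_4$.
\end{proof}

\subsection{One Long Job and Four Short Jobs}

\begin{lemma}\label{lem:fivejobs}
For $p=(2,1,1,1,1)$ and every $\mu$, we have $H\le\frac{43}{36}V$.
\end{lemma}
\begin{proof}
Let $T\subseteq\{1,2,3,4\}$ be the set of short jobs on the machine of the long job, and let $N=|T|$. The makespan is $3+|N-1|=2+N+2\cdot\ind[N=0]$. For short jobs $i,j$ put
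\[
d_i=\mu(i\in T),\qquad d_{ij}=\mu(x_i\ne x_j),\qquad R_{ij}=\mu(\emptyset\ne T\subseteq\{i,j\}).
\]
Let $z_n=\mu(N=n)$ and $c=z_0+z_2+2z_3+3z_4$, so that $V=3+c$. Let $P=\Pr[y_1=y_2=y_3=y_4]$. Throughout, $\{i,j,k,l\}=\{1,2,3,4\}$. Suppose for a contradiction that
\begin{equation}\label{eq:contra}
H>\tfrac{43}{12}+\tfrac{43}{36}c .
\end{equation}

\smallskip\noindent\emph{Step 1: every $R_{ij}$ is large.}
The makespan is at most that of the jobs $0,i,j$ plus that of the jobs $k,l$. This sum is $3+|T\cap\{i,j\}|+\ind[x_k=x_l]$. Distinguishing the three values of $|T\cap\{k,l\}|$, one checks that
\[
|T\cap\{i,j\}|+\ind[x_k=x_l]=|N-1|+2\cdot\ind[\emptyset\ne T\subseteq\{i,j\}].
\]
Therefore (GW) gives
\[
H\le3+A(d_i)+A(d_j)+A(1-d_{kl})\le3.366+0.878(c+2R_{ij}).
\]
With~\eqref{eq:contra} we obtain $R_{ij}>0.123+0.18c$ for all pairs. Comparing the contributions of each set $T$ shows that $2(1-d_l)\ge R_{ij}+R_{ik}+R_{jk}$ and $d_{ij}+d_{ik}\ge R_{ij}+R_{ik}$. So for all choices of the indices,
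\begin{equation}\label{eq:range}
d_l<0.82\qquad\text{and}\qquad\max\{d_{ij},d_{ik}\}>0.123+0.54z_4 .
\end{equation}

\smallskip\noindent\emph{Step 2: a lower bound on $P$.}
Let $\kappa=A'(\frac14)=0.73510\ldots$, and let $\Delta(d)=\frac13+\kappa(d-\frac14)-A(d)$ be the gap between $A$ and its tangent at $\frac14$. The function $\Delta$ decreases to $\Delta(\frac14)=0$, increases on $[\frac14,\frac34]$, and decreases afterwards. We have $\Delta'\le\kappa-\frac2\pi<0.1$, and both $\Delta(\frac23)$ and $\Delta(0.82)$ exceed $0.031$. By~\eqref{eq:range}, every term of $D=\sum_i\Delta(d_i)$ is nonnegative.

If $N=0$, then the short jobs are together. Using $\sum_id_i-1=c-2z_0$, we get
\[
H\le2+\sum_iA(d_i)+2P=\tfrac{10}3+\kappa(c-2z_0)-D+2P .
\]
Since $\frac{43}{36}-\kappa=0.459339\ldots$, assumption~\eqref{eq:contra} implies
\begin{equation}\label{eq:Plower}
2P-\tfrac14>D+1.929z_0+0.459z_2+0.918z_3+1.378z_4 .
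\end{equation}
By~\eqref{eq:kz}, the left-hand side is at most $1.75(z_0+z_4)$. Thus
\begin{equation}\label{eq:z4}
0.372z_4>D+0.179z_0+0.459z_2+0.918z_3 .
\end{equation}
In particular, $z_2<z_4$.

\smallskip\noindent\emph{Step 3: charging small distances to $D$.}
Let $\lambda=0.689$. Put $\omega(d)=\int_d^{1/2}\max\{A'(u)-\lambda,0\}\,du$ for $d\le\frac12$, and $\omega(d)=0$ otherwise. Since $A'(0.31)<\lambda$, the function $\omega$ vanishes for $d\ge0.31$. Renumber the short jobs so that $d_{12}$ is the smallest of the six $d_{ij}$. Again let $\sum'$ denote the sum over the pairs $13,14,23,24$. We claim that
\begin{equation}\label{eq:charge}
\textstyle\sum'\omega(d_{ik})\le D+0.2(z_0+z_3).
\end{equation}

Let $i\in\{1,2\}$ and $\{k,l\}=\{3,4\}$, and put $B_l=\Delta(d_l)+0.1(z_0+z_3)$. It suffices to prove $2\omega(d_{ik})\le B_l$. If $x_1=x_2=x_k$, then $l\in T$ or $N\in\{0,3\}$. Hence
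\[
d_l+z_0+z_3\ge1-d_{12}-d_{ik}\ge1-2d_{ik}.
\]
It follows that
\begin{equation}\label{eq:Bl}
B_l\ge\min\{\Delta(u),\,0.031\}\qquad\text{whenever }\tfrac14\le u\le1-2d_{ik}.
\end{equation}
Indeed, for $d_l\ge u$ this follows from $d_l<0.82$ and the shape of $\Delta$. For $d_l<u$ it follows from $\Delta'<0.1$ and $u-d_l\le z_0+z_3$.

Suppose that $d_{ik}\le\frac16$. Then~\eqref{eq:Bl} with $u=\frac23$ gives $B_l\ge0.031$, and~\eqref{eq:z4} gives $z_4>\frac1{12}$. By~\eqref{eq:range}, $d_{ik}=\max\{d_{12},d_{ik}\}>0.168$, a contradiction. So $d_{ik}>\frac16$.

As $A'$ is convex, $2\omega(d)\le(A'(d)-\lambda)(0.31-d)$ for $d\le\frac14$. We evaluate this bound at the left end of each interval below, and apply~\eqref{eq:Bl} with the listed $u$.
\begin{center}
\begin{tabular}{c|c|c|c}
\ range of $d_{ik}$\ &\ $2\omega(d_{ik})$ is at most\ &\quad$u$\quad\mbox{}&\ $\Delta(u)$ is at least\ \\ \hline
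$[1/6,\,1/5]$ & $0.024$ & $0.6$ & $0.026$\\
$[1/5,\,1/4]$ & $0.012$ & $0.5$ & $0.017$\\
$[1/4,\,0.31]$ & $0.003$ & $0.38$ & $0.006$
\end{tabular}
\end{center}
This proves~\eqref{eq:charge}.

\smallskip\noindent\emph{Step 4: an upper bound on $P$.}
Let $Q=\Pr[y_1=y_2\ne y_3=y_4]$, and let $b\le z_2$ be the probability of the same split under $\mu$. Applying~\eqref{eq:kz} to $(x_1,x_2,-x_3,-x_4)$ gives $2Q\le\frac14+1.75b$. The identity
\[
2\cdot\ind[x_1=x_2=x_3=x_4]-2\cdot\ind[x_1=x_2\ne x_3=x_4]=2-\textstyle\sum'\ind[x_i\ne x_k]
\]
holds for every assignment. Taking expectations for $y$ and for $x$, we get
\[
2P-2Q=2-\textstyle\sum'A(d_{ik}),\qquad 2(z_0+z_4-b)=2-\sum'd_{ik}.
\]
Let $(d,d')$ be $(d_{13},d_{24})$ or $(d_{14},d_{23})$. Then $d+d'\le z_1+2z_2+z_3\le1$, because $z_2<z_4$. Since $A'$ is symmetric about $\frac12$,
\[
1-A(d)-A(d')=\int_d^{1-d'}A'(u)\,du\le\lambda(1-d-d')+\omega(d)+\omega(d').
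\]
Adding the two inequalities and using~\eqref{eq:charge}, we conclude that
\begin{align*}
2P-\tfrac14&\le1.75b+1.378(z_0+z_4-b)+D+0.2(z_0+z_3)\\
&\le D+1.578z_0+0.372z_2+0.2z_3+1.378z_4 .
\end{align*}
This contradicts~\eqref{eq:Plower}.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
We have $\alpha_2=\alpha_3\le1.122<\alpha_4<1.19<\alpha_5$. The bound for $p=(1,1)$ and Lemmas~\ref{lem:rays}, \ref{lem:fourjobs} and~\ref{lem:fivejobs} therefore give $H\le\alpha_rV$ for every scenario of at most $r$ jobs. Summing over the scenarios proves the theorem.
\end{proof}

\section{Epilogue}\label{sec:epilogue}

Under the Unique Games Conjecture, one algorithm is optimal for SM2 for every bound $r\le5$ on the scenario size. Three jobs are no harder than two, while the fourth and the fifth job each raise the threshold.

For scenarios of unrestricted size we prove only the lower bound $43/36$, and we do not know whether six jobs are harder than five. The proof of Lemma~\ref{lem:rays} leaves finitely many scenarios to examine for each $r$. One of them is $(3,1,1,1,1,1)$. In its uniformly random balanced schedule the short jobs have correlation $\frac15>0$, so Lemma~\ref{lem:hessian} does not apply.

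Our five-job instances use more and more job lengths as $\varepsilon$ tends to zero. It would also be interesting to know whether, for unit jobs, any scenario size is harder than four.

\appendix
\section{Deferred Proof}

\begin{proof}[of Lemma~\ref{lem:reduction}]
A unique game consists of a bipartite graph with sides $\mathcal U$ and $\mathcal V$, and a permutation $\pi_{uv}$ of $[n]$ for each edge. A labeling $\chi$ satisfies the edge $uv$ if $\chi(v)=\pi_{uv}(\chi(u))$. The conjecture states that for every $\xi>0$ there is an $n$ for which it is NP-hard to distinguish games where a $1-\xi$ fraction of the edges can be satisfied from games where at most a $\xi$ fraction can. We may assume that all vertices of $\mathcal U$ have the same degree~\cite{KR}. Necessarily $n\ge1/\xi$.

We choose a rational $\theta<1$ close to $1$, then $\tau$ from Lemma~\ref{lem:mis} with error $\delta/2$, and finally $\xi$ small.

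\smallskip\noindent\emph{Construction.}
There is a job $(v,\ell,x)$ of length $2^\ell$ for all $v\in\mathcal V$, $0\le\ell\le L$ and $x\in\{\pm1\}^n$. Jobs that occur in no scenario can be deleted afterwards. A random scenario is drawn as follows.
\begin{enumerate}
\item Choose $\ell\in\{0,\dots,L-1\}$ and $u\in\mathcal U$ uniformly, and choose $r$ independent random neighbors $v_1,\dots,v_r$ of $u$.
\item Draw $X_1,\dots,X_r$ as in Lemma~\ref{lem:mis}. Let $\tilde X_j$ be a $\theta^3$-noisy copy of $X_j$, with independent noise for each $j$.
\item Take the jobs $(v_j,\ \ell+e_j,\ \tilde X_j\circ\pi_{uv_j}^{-1})$ for $j=1,\dots,r$.
\end{enumerate}
Because of the noise, two of these jobs coincide with probability at most $r^2((1+\theta^3)/2)^n$, which tends to zero with $\xi$. We discard such outcomes. Every other outcome is listed with multiplicity proportional to $2^{-\ell}$ times its probability. These numbers have a common denominator of polynomial magnitude, so the instance has polynomial size.

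For any assignment, the objective value divided by $w$ is the expectation of $C_p$ on the $r$ chosen jobs, conditioned on their being distinct. For small $\xi$, the conditioning changes the expectation by at most $\delta/4$. It thus suffices to estimate the unconditional expectation within $3\delta/4$.

\smallskip\noindent\emph{Completeness.}
Let $\chi$ satisfy a $1-\xi$ fraction of the edges, and assign job $(v,\ell,x)$ to machine $x_{\chi(v)}$. Except with probability $r\xi+r(1-\theta^3)$, the $r$ chosen jobs are assigned according to column $\chi(u)$ of $X$. This column has law $\nu$. So the expectation is at most $\E_\nu C_p+\delta/2$ when $1-\theta$ and $\xi$ are small.

\smallskip\noindent\emph{Soundness.}
Suppose that no labeling satisfies more than a $\xi$ fraction of the edges, and fix an assignment. Let $F_{v,\ell}(x)\in\{0,1\}$ indicate that job $(v,\ell,x)$ is on machine $+1$. Put $G_{u,\ell}(x)=\E_vF_{v,\ell}(x\circ\pi_{uv}^{-1})$, where $v$ is a random neighbor of $u$. Given $u$, $\ell$ and $X$, the machines of the $r$ chosen jobs are independent. So the expectation of $C_p$ given $u$ and $\ell$ is
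\[
\E\,\Lambda_I\big(T_{\theta^3}G_{u,\ell+e_1}(X_1),\dots,T_{\theta^3}G_{u,\ell+e_r}(X_r)\big).
\]
Call $u$ \emph{influential} if $\Inf_k(T_\theta G_{u,\ell})>\tau$ for some $k$ and $\ell$. If $u$ is not influential, apply Lemma~\ref{lem:mis} and then the hypothesis with $a_\ell=\E G_{u,\ell}$. This shows that the expectation given $u$ is at least $B-\delta/2$.

It remains to bound the fraction of influential vertices. Label each of them by a witnessing $k$. Influences are convex and at most $1$, so at least a $\tau/2$ fraction of the neighbors $v$ of such a vertex $u$ have $\pi_{uv}(k)$ in the list
\[
\{k':\ \Inf_{k'}(T_\theta F_{v,\ell})\ge\tau/2\text{ for some }\ell\}.
\]
The influences of $T_\theta F_{v,\ell}$ sum to at most $1/(1-\theta^2)$. Hence each list has at most $2(L+1)/(\tau(1-\theta^2))$ entries. Label each $v$ by a random entry of its list, if there is one. At most a $\xi$ fraction of the edges is satisfied, so the fraction of influential vertices is at most $4(L+1)\xi/(\tau^2(1-\theta^2))$. For small $\xi$, the overall expectation is therefore at least $B-3\delta/4$.
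\end{proof}

\end{document}
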